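# THE PRICE OF THE EXPLORATION RADIUS IN REWARD-FREE REINFORCEMENT LEARNING IN LINEAR MDPS

Claude

*Autonomous unpublished manuscript*

## ABSTRACT

A reward-free algorithm for linear Markov decision processes (MDPs) may use one confidence radius to explore and a smaller one to plan. We ask whether the larger radius is free. The $\widetilde O(d^2H^4/\epsilon^2)$ sample complexity stated for LSVI-RFE (Hu, Chen & Huang, 2023), where $d$ is the dimension and $H$ the horizon, depends on a positive answer. We show that for this algorithm the answer is negative. With exploration radius $\beta$ it needs $\Omega(\beta^2dH^3/\epsilon^2)$ episodes, whichever planner receives its data. At the prescribed radius this is $\Omega(d^3H^4/\epsilon^2)$, which contradicts the stated bound. We then give a computationally efficient algorithm, LSVI-VF, whose exploration radius affects only a lower-order term. Its sample complexity is $\widetilde O(d^2H^4/\epsilon^2+d^3H^3/\epsilon)$ for all linear rewards simultaneously. Both results come from one fact: a bound on a capped value function survives enlarging the bonus, but need not improve when the bonus shrinks.

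## 1 INTRODUCTION

In reward-free exploration (RFE), an agent collects trajectories before it learns its task (Jin et al., 2020a). The usual method for linear MDPs treats a confidence width as a reward and explores greedily with respect to an optimistic, capped value function (Wang et al., 2020).

This value function depends on a data-dependent matrix, so its covering argument costs a factor $\sqrt d$ in the confidence radius. Hu et al. (2023) propose to avoid the cost by decoupling the phases. Their algorithm LSVI-RFE explores with radius $\widetilde\Theta(d\sqrt H)$ and plans with radius $\widetilde\Theta(\sqrt{dH})$, and their analysis concludes that only the second radius matters.

Scaling every bonus by the same factor would leave an uncapped greedy explorer unchanged. With a cap, however, a rare state has bounded appeal, while the appeal of common states grows with the radius. This raises the following question:

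*What does an oversized exploration radius cost, and can the cost be removed?*

We answer both parts.

- We prove that $K$ episodes of LSVI-RFE with radius $\beta$ can leave every planner with error $\Omega(\min\{H,\beta\sqrt{dH^3/K}\})$, provided $d$ and $H$ are at least polylogarithmic in $dHK$. The proof treats the exact published algorithm, including its adaptive weights. It disproves Theorem 4.2 of Hu et al. (2023), even if a term $\mathrm{poly}(d,H)/\epsilon$ is added to that bound.
- We give LSVI-VF, whose variance estimates have a *vanishing floor* of order $1/K$. A single run gives a coverage guarantee for every planning radius at once, with a leading term that does not involve the exploration radius.
- We deduce the sample complexity $\widetilde O(d^2H^4/\epsilon^2+d^3H^3/\epsilon)$. This establishes the previously claimed rate whenever $\epsilon\le H/d$, with a much shorter burn-in than the earlier analysis required.

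**Notations** We write $\|x\|_\Lambda^2=x^\top\Lambda x$ and $x_+=\max\{x,0\}$. The map $\mathrm{clip}_b$ is the projection onto $[0,b]$. The letters $C,C_0,C_1$ denote absolute constants, and $\widetilde O$ hides logarithmic factors.

## 2 RELATED WORKS

**RFE in Linear MDPs** Table 1 lists the closest bounds. The analysis through capped value functions follows Chen et al. (2021). Wagenmaker et al. (2022b) obtain the optimal dependence on $d$. They emphasize that the cost of reaching a set should scale with the inverse of its visitation probability, not the inverse square. Our hard instance makes LSVI-RFE pay the inverse square. Zhang et al. (2024) state a bound for general function classes with a related design, which we do not examine.

Table 1: Episodes for reward-free exploration in linear MDPs.

| Algorithm | Sample complexity |
|---|---|
| Wang et al. (2020) | $\widetilde O(d^3H^6/\epsilon^2)$ |
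| Chen et al. (2021) | $\widetilde O(d^3H^4/\epsilon^2)$ |
| Wagenmaker et al. (2022b) | $\widetilde O(d^2H^5/\epsilon^2+d^{9/2}H^6/\epsilon)$ |
| LSVI-RFE, as claimed by Hu et al. (2023) | $\widetilde O(d^2H^4/\epsilon^2)$ |
| **LSVI-RFE (Theorem 6.1)** | $\Omega(d^3H^4/\epsilon^2)$ |
| **LSVI-VF (Theorem 4.1)** | $\widetilde O(d^2H^4/\epsilon^2+d^3H^3/\epsilon)$ |
| Any algorithm (Hu et al., 2023) | $\Omega(d^2H^3/\epsilon^2)$ |

**Weighted Regression and Fast Rates** Variance weights appear in Zhou et al. (2021), and weights that include the sample's own uncertainty appear in Zhou & Gu (2022) and He et al. (2023). Wagenmaker et al. (2022a) use value estimates as variance bounds to obtain first-order regret. We use all three ideas. He et al. enforce monotone value estimates through running minima and rare updates, whereas our estimates are automatically monotone up to a factor of three. In tabular MDPs, Ménard et al. (2021) showed the benefit of exploration bonuses that decay as $1/n$, and our weights serve a similar purpose.

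## 3 PRELIMINARIES

An episodic MDP has states $\mathcal S$, a finite action set $\mathcal A$, horizon $H$, kernels $\mathbb P_h$ and initial distribution $\nu$. We write $\mathbb P_hf(s,a)$ for the expectation of $f$ at the next state.

**Definition 3.1 (Linear MDP).** There is a known map $\phi:\mathcal S\times\mathcal A\to\mathbb R^d$ with $\|\phi\|_2\le1$ such that $\mathbb P_hf=\langle\phi,\mu_hf\rangle$, where $\mu_h$ is an unknown vector measure with $\|\mu_hf\|_2\le\sqrt d\|f\|_\infty$. A linear reward has the form $r_h=\langle\phi,\theta_h\rangle\in[0,1]$ with $\|\theta_h\|_2\le W$.

**Reward-Free Exploration** The agent explores for $K$ episodes, receives $r$, and returns a policy $\pi$. Its *gap* is $\mathbb E_\nu[V_1^*(s;r)-V_1^\pi(s;r)]$. The sample complexity is the number of episodes needed to make the gap at most $\epsilon$.

**Capped Values** For nonnegative functions $g=(g_h)$, let $\mathcal V_{H+1}[g]=0$ and
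$$\mathcal V_h[g](s)=\min\Big\{1,\max_a\big(g_h+\mathbb P_h\mathcal V_{h+1}[g]\big)(s,a)\Big\}.$$
Backward induction shows that $\mathcal V_h[g]$ is monotone in $g$ and that
$$\mathcal V_h[cg]\le c\,\mathcal V_h[g]\qquad\text{for }c\ge1.\tag{1}$$

**LSVI-RFE** We restate the explorer of Hu et al. (2023, Algorithm 1). It has a radius $\beta$, a regularizer $\lambda$ and a fixed offset $\zeta\ge0$. Each past sample at step $h$ carries a preliminary weight $\widetilde\omega$ and a final weight $\omega$. Summing over these samples, define
$$\widetilde\Lambda=\lambda I+\sum_i\widetilde\omega_i\phi_i\phi_i^\top,\qquad\widehat\Lambda=\lambda I+\sum_i\omega_i\phi_i\phi_i^\top,\qquad\widehat{\mathbb P}_hf=\phi^\top\widehat\Lambda^{-1}\sum_i\omega_i\phi_if(s_i').$$
Let $u=\beta\|\phi\|_{\widehat\Lambda^{-1}}$ and $\widehat V_{H+1}=0$. Each episode is greedy for
$$\widehat Q_h=3u+\widehat{\mathbb P}_h\widehat V_{h+1},\qquad\widehat V_h=\min\{H,\max_a\widehat Q_h\}.$$
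The visited pair receives
$$y=\min\{H,\,u+\widehat{\mathbb P}_h\widehat V_{h+1}+\zeta\},\qquad\widetilde\omega=1/\max\{H,d^2y\}.\tag{2}$$
We call the visit *flagged* if $\widetilde\omega\|\phi\|^2_{\widetilde\Lambda^{-1}}>d^{-6}$. A flagged visit has $\omega=1/(d^3H)$, and any other visit has $\omega=\widetilde\omega$.

## 4 ALGORITHM AND MAIN RESULTS

### 4.1 Exploration Phase

We normalize the cap to one. In these units, the radius $\gamma$ below corresponds to $\beta/\sqrt H$, and the variance estimates of LSVI-RFE never fall below one. LSVI-VF lowers this floor to $\tau$, where
$$\iota=\ln\frac{4dHK(1+W)}{\delta},\qquad\tau=\frac{\gamma^2dH^2\iota}{K}.$$
We abbreviate $\phi_h^k=\phi(s_h^k,a_h^k)$.

**Algorithm 1** LSVI-VF: Exploration Phase

For $k=1,\dots,K$:

1. Set $V_{k,H+1}=0$. For $h=H,\dots,1$, compute
$$\Lambda_{k,h}=I+\sum_{i<k}\sigma_{i,h}^{-2}\phi_h^i(\phi_h^i)^\top,\qquad w_{k,h}=\Lambda_{k,h}^{-1}\sum_{i<k}\sigma_{i,h}^{-2}\phi_h^iV_{k,h+1}(s_{h+1}^i),$$
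$$u_{k,h}=\gamma\|\phi\|_{\Lambda_{k,h}^{-1}},\qquad Q_{k,h}=\langle\phi,w_{k,h}\rangle+2u_{k,h},\qquad V_{k,h}=\mathrm{clip}_1\max_aQ_{k,h}.$$
2. Play one episode greedily for $Q_{k,h}$.
3. Set $\sigma_{k,h}^2=\tau+V_{k,h}(s_h^k)+u_{k,h}(s_h^k,a_h^k)$ for each $h$.

### 4.2 Planning Phase

The planner needs neither weights nor a bonus. Let $\Sigma_h=I+\sum_{k\le K}\phi_h^k(\phi_h^k)^\top$.

**Algorithm 2** LSVI-VF: Planning Phase

Set $\bar V_{H+1}=0$. For $h=H,\dots,1$, compute
$$\bar w_h=\theta_h+\Sigma_h^{-1}\sum_{k\le K}\phi_h^k\bar V_{h+1}(s_{h+1}^k),\qquad\bar V_h=\mathrm{clip}_H\max_a\langle\phi,\bar w_h\rangle.$$
Return the policy that is greedy for $\langle\phi,\bar w_h\rangle$.

### 4.3 Main Results

**Theorem 4.1 (Upper bound).** *Let $\delta\in(0,1)$ and $\gamma\ge C_0d\sqrt\iota$. With probability at least $1-\delta$, both of the following hold.*

*(a) For every $\alpha>0$,*
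$$\mathbb E_\nu\mathcal V_1\big[(\alpha\|\phi\|_{\Sigma_h^{-1}})_h\big]\le C\left(\alpha H\sqrt{\frac{d\iota}{K}}+\frac{\gamma^2dH^2\iota}{K}\right).$$

*(b) For every linear reward, the policy of Algorithm 2 has gap at most*
$$C\left(\frac{dH^2\iota}{\sqrt K}+\frac{\gamma^2dH^3\iota}{K}\right).$$

*In particular, $\gamma=C_0d\sqrt\iota$ gives sample complexity $\widetilde O(d^2H^4/\epsilon^2+d^3H^3/\epsilon)$.*

**Remark 4.2.** The first term in (a) is optimal up to logarithms whenever it is below one and $K\ge d$. Indeed, with one state and $d$ orthonormal actions, every step has an action played at most $K/d$ times. For the smallest permitted $\gamma$, the first term in (b) dominates once $K\gtrsim d^4H^2$, ignoring logarithms. The corresponding threshold in Lemma A.19 of Hu et al. (2023) is $d^9H+d^7H^2$.

**Remark 4.3 (Computational Tractability).** Values are evaluated only at observed states. With rank-one inverse updates, exploration uses $O(d^2|\mathcal A|HK^2)$ arithmetic operations, as LSVI-RFE does.

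## 5 MECHANISM

We outline the proof of Theorem 4.1. The details are in Appendix A.

**Step 1: Compare Episodes** Valid confidence bounds place $V_{k,h}$ between $\mathcal V_h[u_k]$ and $\mathcal V_h[3u_k]$. Widths decrease over time, so (1) gives $V_{k,h}\le3V_{i,h}$ for $i<k$.

**Step 2: Build the Confidence Sets** By Step 1, the quantity $\sigma_{i,h}^2$ bounds the variance of every later regression target, up to a constant. A Bernstein argument then keeps the radius $\widetilde O(d)$ valid although the floor is small.

**Step 3: Bound the Exploration Error** Smaller values give larger weights, which in turn give smaller widths. Solving the resulting quadratic inequality yields $\mathbb E_\nu\mathcal V_1[u_K]=O(\tau)$, a rate of $1/K$.

**Step 4: Bound the Sub-optimality Gap** The planning error is at most $\alpha/(\gamma\sqrt\tau)$ times the exploration width, in normalized units. For large $K$ this factor exceeds one, so (1) applies, and $\gamma$ cancels in the product.

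## 6 LOWER BOUND AND THE COST OF THE RADIUS

**Theorem 6.1 (Lower bound).** *Let $L=\lceil\log_2(dHK)\rceil$, and suppose $d\ge2\cdot10^4L^5$ and $H\ge6L$. Run the explorer of LSVI-RFE for $K$ episodes with any tie-breaking rule and any parameters*
$$0<\lambda\le1/H,\qquad\zeta\ge0,\qquad\beta\ge\max\{1,2H\sqrt\lambda\}.$$
*Give its trajectories to any planner. There are a linear MDP with standard basis features and a linear reward with $W=1$ for which, with probability at least $0.98$, the gap is at least*
$$2^{-10}\min\Big\{H,\ \beta\sqrt{dH^3/K}\Big\}.$$

*Proof Sketch.* Many useless paths at the initial state keep its optimistic value above $\xi\approx\beta\sqrt{dH^3/K}$. A sequence of fair coin flips leads to a region that can be reached with probability slightly below $\xi/H$. Because of the cap, this region cannot compete with the useless paths, and the explorer soon abandons it. During the visits it does receive, the values at its junctions equal $H$, so exploration there is myopic. A short combination lock therefore stays closed, and the reward lies behind it. Appendix B gives the full proof. □

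**Remark 6.2.** Hu et al. (2023) take $\lambda=1/(H\sqrt d)$, and their Eq. (20) gives $\beta\ge\max\{d\sqrt H,H\sqrt{\lambda d}\}$. Theorem 6.1 applies and gives a gap of $\Omega(\min\{H,\sqrt{d^3H^4/K}\})$. Now suppose
$$K=\widetilde O\big(d^2H^4/\epsilon^2+\mathrm{poly}(d,H)/\epsilon\big).$$
Take $H=d$ and $\epsilon=d^{-c}$, with the constant $c$ large enough that the first term dominates. Then $L=O(\log d)$, so the hypotheses hold for large $d$. The gap is at least $\epsilon\sqrt d/\mathrm{polylog}(d)$, which exceeds $\epsilon$. This contradicts their Theorem 4.2.

### 6.1 Where the Earlier Proof Fails

The proof of Lemma A.22 in Hu et al. (2023) moves a factor of order $\sqrt d$ inside a capped value function as an equality. Only inequality (1) holds, and that proof needs the opposite direction. Without this step, their argument yields $\widetilde O(\sqrt{d^3H^4/K})$ for large $K$. Granting their other lemmas, Theorem 6.1 is therefore tight up to logarithms at the prescribed radius.

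## 7 CONCLUSION

LSVI-RFE pays for its exploration radius in the leading term, and this costs a factor $d$. Lowering the variance floor moves the radius into a term of order $1/\epsilon$. Our lower bound does not cover the limit $\epsilon\to0$ with $d$ and $H$ fixed. We also do not address the factor $H$ between our upper bound and the lower bound for arbitrary algorithms.

## A PROOF OF UPPER BOUND (THEOREM 4.1)

Both claims are trivial if $\tau>1$. We therefore assume $1/K\le\tau\le1$. Then $\gamma\le K$, $\sum_i\sigma_{i,h}^{-2}\le K^2$ and $\|w_{k,h}\|_2\le K^2$.

### A.1 Confidence Sets in Exploration Phase

**Lemma A.1.** *With probability at least $1-\delta/4$, for all $k,h$ and all state-action pairs,*
$$|\langle\phi,w_{k,h}\rangle-\mathbb P_hV_{k,h+1}|\le u_{k,h}.\tag{3}$$
*Consequently,*
$$\mathcal V_h[u_k]\le V_{k,h}\le\mathcal V_h[3u_k].\tag{4}$$

*Proof.* We first prove a concentration bound over a net, and then show by induction that it applies to the algorithm's targets.

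By Lemma C.3, the possible functions $V_{k,h}$ have a fixed $K^{-2}$-net $\mathcal F$ in supremum norm, consisting of $[0,1]$-valued functions, with $\ln|\mathcal F|=O(d^2\iota)$. Let $\mathcal Z$ be a $K^{-2}$-net of the Euclidean ball of radius $K$, with $\ln|\mathcal Z|=O(d\iota)$.

Fix $h$ and suppress it. For $f\in\mathcal F$ and $z\in\mathcal Z$, put $p_i=\mathbb P_hf(s_h^i,a_h^i)$ and
$$X_i=\sigma_i^{-2}\langle z,\phi^i\rangle\big(f(s_{h+1}^i)-p_i\big)\,\mathbb 1\{p_i\le4\sigma_i^2,\ |\langle z,\phi^i\rangle|\le\sigma_i^2\}.$$
The indicator is determined before the transition. Thus $X_i$ is a martingale difference with $|X_i|\le1$ and conditional variance at most $4\sigma_i^{-2}\langle z,\phi^i\rangle^2$. Use $e^x\le1+x+x^2$ on $[-1,1]$, Ville's inequality and a union bound. With probability at least $1-\delta/4$, for all $k,h,f,z$,
$$\sum_{i<k}X_i\le4\|z\|_{\Lambda_k}^2+D,\qquad D=C_1d^2\iota\ge1.\tag{5}$$
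Choose $C_0$ so that $\gamma\ge18\sqrt D+2+\sqrt d$.

Suppose $f\in\mathcal F$ satisfies $p_i\le4\sigma_i^2$ for all $i<k$. Let $Z=\sum_{i<k}\sigma_i^{-2}\phi^i(f(s_{h+1}^i)-p_i)$. If $Z\ne0$, take $z\in\mathcal Z$ within $K^{-2}$ of $\sqrt D\,\Lambda_k^{-1}Z/\|Z\|_{\Lambda_k^{-1}}$. Then $\|z\|_{\Lambda_k}\le2\sqrt D\le\gamma$, so
$$|\langle z,\phi^i\rangle|\le\gamma\|\phi^i\|_{\Lambda_k^{-1}}\le\gamma\|\phi^i\|_{\Lambda_i^{-1}}\le\sigma_i^2.$$
All the indicators therefore equal one. Since $\|Z\|_2\le K^2$, inequality (5) gives $\sqrt D\|Z\|_{\Lambda_k^{-1}}\le17D+1$. Hence
$$\|Z\|_{\Lambda_k^{-1}}\le18\sqrt D.\tag{6}$$

We now prove (3) by induction, with $k$ increasing and $h$ decreasing. Wherever (3) holds,
$$u_{k,h}+\mathbb P_hV_{k,h+1}\le Q_{k,h}\le3u_{k,h}+\mathbb P_hV_{k,h+1}.\tag{7}$$
So (3) at steps $h,\dots,H$ of an episode implies (4) at step $h$. For $i<k$, the induction hypothesis and (1) give
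$$V_{k,h+1}\le3\mathcal V_{h+1}[u_k]\le3\mathcal V_{h+1}[u_i]\le3V_{i,h+1}.$$
By (7), we also have $\mathbb P_hV_{i,h+1}(s_h^i,a_h^i)\le V_{i,h}(s_h^i)\le\sigma_i^2$. The net point $f$ nearest to $V_{k,h+1}$ thus satisfies $p_i\le3\sigma_i^2+K^{-2}\le4\sigma_i^2$, and (6) applies to it.

Replacing $f$ by $V_{k,h+1}$ changes $Z$ by at most $2$ in Euclidean norm. The regularizer contributes at most $\sqrt d$. Therefore
$$\|w_{k,h}-\mu_hV_{k,h+1}\|_{\Lambda_{k,h}}\le18\sqrt D+2+\sqrt d\le\gamma,$$
and Cauchy–Schwarz gives (3). □

### A.2 Upper Bounding the Exploration Error

**Lemma A.2.** *With probability at least $1-\delta/2$, we have $\mathbb E_\nu\mathcal V_1[u_K]\le752\tau$.*

*Proof.* Let $G_h=\sum_kV_{k,h}(s_h^k)$, $U_h=\sum_ku_{k,h}(s_h^k,a_h^k)$ and $U=\sum_hU_h$. We apply Lemma C.4 at most $H$ times, each with failure probability $e^{-\iota}\le\delta/(4H)$.

By (7) and Lemma C.4 with $\eta=1/H$,
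$$G_h\le3U_h+(1+1/H)G_{h+1}+2H\iota.$$
Hence $G_h\le9U+6H^2\iota\le9U+6K\tau$.

At a visited pair we have $u\le\sigma^2$ and $u\le\gamma$, so $\|\phi/\sigma\|^2_{\Lambda^{-1}}=u^2/(\gamma^2\sigma^2)\le1$. By Lemma C.2, these quantities sum to at most $4d\iota$ at each step. Cauchy–Schwarz now gives
$$U^2\le4\gamma^2dH\iota\sum_{k,h}\sigma_{k,h}^2=4\gamma^2dH\iota\Big(HK\tau+\sum_hG_h+U\Big)\le4K\tau(7K\tau+10U).$$
Thus $U\le41K\tau$ and $G_1\le375K\tau$. Finally, (4), monotonicity and Lemma C.4 with $\eta=1$ give
$$K\,\mathbb E_\nu\mathcal V_1[u_K]\le\sum_k\mathbb E_\nu V_{k,1}\le2G_1+2\iota\le752K\tau.\qquad\square$$

### A.3 Proof of Theorem 4.1

(a) Since $\sigma_{k,h}^2\ge\tau$ and $\tau\le1$, we have $\Lambda_{K,h}\preceq\Sigma_h/\tau$. Hence $\alpha\|\phi\|_{\Sigma_h^{-1}}\le\alpha u_{K,h}/(\gamma\sqrt\tau)$. By (1) and Lemma A.2, the quantity in (a) is at most
$$752\,\tau\Big(1+\frac{\alpha}{\gamma\sqrt\tau}\Big)=752\Big(\tau+\alpha H\sqrt{d\iota/K}\Big).$$

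(b) For every reward, $\bar V_h$ has the form $\mathrm{clip}_H\max_a\langle\phi,w\rangle$ with $\|w\|_2\le W+HK$. This class has a $1/K$-net of logarithmic size $O(d\iota)$. Apply Lemma C.1 to each net point and each step. Rounding to the net contributes at most $2$, and regularization at most $H\sqrt d$. So with probability at least $1-\delta/4$, for all rewards, the residual $e_h=\langle\phi,\bar w_h\rangle-r_h-\mathbb P_h\bar V_{h+1}$ satisfies
$$|e_h|\le Hg_h,\qquad g_h=\alpha\|\phi\|_{\Sigma_h^{-1}},\qquad\alpha=C\sqrt{d\iota}.$$
Let $\Delta_h$ denote either $(V_h^*-\bar V_h)_+$ or $(\bar V_h-V_h^\pi)_+$. True values lie in $[0,H]$, so clipping does not increase either difference. Using the optimal action in the first case and the greedy action in the second gives
$$\Delta_h\le\min\{H,\max_a(|e_h|+\mathbb P_h\Delta_{h+1})\}.$$
By induction, $\Delta_h\le H\mathcal V_h[g]$. The gap is therefore at most $2H\,\mathbb E_\nu\mathcal V_1[g]$, and (a) completes the proof. □

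## B PROOF OF LOWER BOUND (THEOREM 6.1)

### B.1 Hard MDP Instance

Set
$$\xi=\tfrac12\min\{H,\beta\sqrt{dH^3/K}\},\qquad J=6+\lceil\log_2(H/\xi)\rceil,\qquad T=J+L+2,\qquad m=3000L^4.$$
Since $H/\xi\le2\sqrt K$, we have $J\le L$ and $T\le3L\le H/2$.

A *corridor* is an absorbing state with its own basis vector, which is the feature of all its actions. There are also *junctions* $x_1,\dots,x_T$, and every episode starts at $x_1$.

- Junction $x_1$ has $\lfloor d/2\rfloor$ corridors attached to it. Each of $x_2,\dots,x_{T-1}$ has $m$. The action entering a corridor has that corridor's feature.
- Each $x_j$ with $j<T$ has a *forward* action with its own basis vector. For $j\le J$, it leads with equal probabilities to $x_{j+1}$ or to a separate corridor, called the $j$-th *drain*. For $j>J$, it leads to $x_{j+1}$ surely.
- Junction $x_T$ has $m$ actions with their own basis vectors. In instance $i\in\{1,\dots,m\}$, action $i$ leads to an absorbing goal and the others lead to an absorbing dead end. In instance $0$, they all lead to the dead end. These two states have one basis vector each.

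Surplus actions duplicate existing ones. The construction uses at most $d/2+T(m+2)\le d$ basis vectors. Each determines one next-state distribution, so Definition 3.1 holds. The reward is the indicator of the goal's feature. Note that $x_j$ can be reached only at step $j$.

### B.2 Cells and Corridors

A *cell* is a pair consisting of a step and a basis vector. Let $S$ and $\widetilde S$ be the sums of its past final and preliminary weights. Its width is $u=\beta/\sqrt{\lambda+S}$. Let $v$ be the $\omega$-weighted mean of the current $\widehat V$ over its observed successors, chosen arbitrarily in $[0,H]$ if there are none. Then
$$\widehat Q=\psi_3(u,v),\qquad y=\min\{H,\psi_1(u,v)+\zeta\},\qquad\psi_c(u,v):=cu+(1-\lambda u^2/\beta^2)v.$$
Since $\beta\ge2H\sqrt\lambda$, we have $\lambda uv/\beta^2\le1/2$. So $\psi_1$ and $\psi_3$ are nondecreasing in both arguments, $\psi_3$ is strictly increasing in $u$, and
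$$v+(c-\tfrac12)u\le\psi_c(u,v)\le v+cu.\tag{8}$$
The same assumption gives
$$u\le H\ \Longrightarrow\ S\ge\tfrac34(\lambda+S).\tag{9}$$
All weights satisfy $1/(d^3H)\le\omega\le\widetilde\omega$ and $1/(d^2H)\le\widetilde\omega\le1/H$.

A corridor is always entered at the same step, so its cells are visited equally often. The weights of a cell depend only on that cell and later ones. After $n$ visits, the width, $\widehat Q$-value and capped value at step $h$ are therefore deterministic and the same for all corridors. Call them $u_h(n)$, $q_h(n)$ and $F_h(n)=\min\{H,q_h(n)\}$.

By backward induction, $q_h(n)$ is strictly decreasing in $n$, and the preliminary weights of a corridor cell are nondecreasing. In particular, whenever the explorer chooses a corridor at a junction, it chooses a least visited one. With $B_h(n)=\sum_{t\ge h}u_t(n)$, inequality (8) gives
$$\min\{H,2B_h(n)\}\le F_h(n)\le3B_h(n),\qquad F_h(n)\ge F_{h+1}(n).\tag{10}$$

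**Lemma B.1.** *In any cell, every visit numbered below $d^4$ is flagged, and at most $20Ld^6$ visits are flagged. In a corridor cell, every visit numbered at most $d^6/2$ is flagged.*

*Proof.* Visit $t$ is flagged exactly when $\widetilde\omega>d^{-6}(\lambda+\widetilde S)$. The first claim follows from $\lambda+\widetilde S\le t/H$. The last follows from $\lambda+\widetilde S\le(d^2+t-1)\widetilde\omega$, which holds in a corridor by monotonicity.

No visit with $t>d^8$ is flagged, because then $\widetilde S\ge d^6/H$. From the end of visit $1$ to the end of visit $d^8$, the quantity $\lambda+\widetilde S$ grows by a factor of at most $2d^{10}$. Each flagged visit multiplies it by more than $1+d^{-6}$. The number of flags is thus at most $1+2d^6\ln(2d^{10})\le20Ld^6$. □

**Lemma B.2.** *Suppose a corridor cell has width $u\le H$ after $n\ge1$ visits. Suppose a second cell has $N\ge100Ln$ visits, and all but at most $n$ of its preliminary weights are at least the largest preliminary weight of the first cell. Then its width is at most $2u\sqrt{n/N}$.*

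*Proof.* By (9), it suffices to show that the second cell has total weight $S'\ge NS/(2n)$. This is immediate if all $n$ visits of the first cell were flagged, since flagged visits have the least possible weight. Otherwise $n>d^6/2$, so the second cell has at most $40Ln$ flags. At least $N-41Ln\ge N/2$ of its visits then have final weight at least $S/n$. □

Let $n_*\ge1$ be the least $n$ with $F_T(n)<H$. Let $u^\circ(n)$ be the width of a cell after $n$ visits that all had $y=H$. This sequence is deterministic and strictly decreasing.

**Lemma B.3.** *For $h<T$, the first $n_*$ visits to a corridor cell at step $h$ have $y=H$. Moreover, $u_h(n_*)\le H$ for every $h$, and $B_1(n_*)\le TH$.*

*Proof.* For $h<T$ and $n<n_*$, (10) gives $F_{h+1}(n)=H$. The first claim follows from (8), and it implies $u_h(n_*)=u^\circ(n_*)$ for $h<T$.

Suppose $u^\circ(n_*)>H$. Since $\psi_1(u,v)\ge u$, induction on $n\le n_*$ shows that corridor cells at all steps have width $u^\circ(n)>H$. This gives $F_T(n_*)=H$, a contradiction. So $u_h(n_*)\le H$ for $h<T$. The remaining steps satisfy $B_T(n_*)<H/2$ by (10). □

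### B.3 High Probability Event and Forward Actions

For $j\le J$, consider the forward cell at $x_j$. Let $p$ be the $\omega$-weighted fraction of its visits that led to $x_{j+1}$. Let $\mathcal E$ be the event that, whenever such a cell has $N\ge m$ visits, at least $N/3$ of them led to the drain and $|p-\frac12|\le1/L$.

**Lemma B.4.** *In every instance, $\Pr(\mathcal E)\ge0.99$.*

*Proof.* By Hoeffding's inequality, the first condition fails with probability at most $JKe^{-m/18}\le1/200$.

For the second, each weight is determined before its coin flip. Also $\max_i\omega_i\le S/m$. Indeed, if $N<d^4$ then all weights are equal, and otherwise $S\ge d/H\ge m/H$. Apply Lemma C.1 in dimension one with $R=1/2$, $M_0=(d^3H)^{-2}$ and failure probability $1/(200L)$. Here $M_N\le2S^2/m$ and $M_N/M_0\le2Kd^6$. This gives $|p-\frac12|^2\le4L/m\le L^{-2}$. A union bound over $j$ finishes the proof. □

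From now on assume $\mathcal E$, and write $v_j=\widehat V_j(x_j)$ for the value in the current episode. Primes refer to the forward cell at $x_j$.

**Lemma B.5.** *Let $j\le J$. If every corridor at $x_{j+1}$ has at least $n$ visits and $u_{j+1}(n)\le H$, then $u'\le3u_{j+1}(n)/\sqrt m$.*

*Proof.* Consider an episode that enters a corridor at $x_{j+1}$ with $t$ earlier visits. Unprimed quantities refer to its first cell. We show by induction on $t$ that the weights assigned in this episode satisfy
$$\widetilde\omega'\ge\widetilde\omega/6,\qquad\omega'\ge\omega/6.\tag{11}$$
All $m$ corridors have at least $t$ visits. The induction hypothesis therefore gives $\widetilde S'\ge m\widetilde S/6$ and $S'\ge mS/6$, so $u'\le u$.

The corridor is the greedy choice, so $v_{j+1}=F_{j+1}(t)$. On $\mathcal E$ the drain has at least $t$ visits, so its value is at most $F_{j+1}(t)$. Put $g=\min\{H,q_{j+1}(t)+\zeta\}$. Then $g/3\le y\le g$ and $y'\le2g$. By (2), this proves the first inequality in (11).

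If the corridor visit is flagged, the second inequality is immediate. Otherwise $t\ge d^3$ by Lemma B.1, so $\widetilde S\ge\lambda$ and $S'\ge\lambda$. Since $p\ge1/3$, we get
$$y'\ge\min\{H,F_{j+1}(t)/6+\zeta\}\ge y/6.$$
Hence
$$\widetilde\omega'\le6\widetilde\omega\le6d^{-6}(\lambda+\widetilde S)\le12d^{-6}\widetilde S\le d^{-6}\widetilde S'.$$
The forward visit is thus unflagged too, which proves (11).

Sum (11) over the first $n$ visits of all $m$ corridors and apply (9). This gives $u'\le\sqrt{8/m}\,u_{j+1}(n)$. □

**Lemma B.6.** *Let $j\le J$. If the forward cell at $x_j$ has $N\ge mn_*$ visits, then $\widehat Q'\le(\frac12+\frac2L)v_{j+1}$.*

*Proof.* Let $N_0\ge N/3$ be the number of visits to the drain. Then
$$\widehat Q'\le(\tfrac12+\tfrac1L)v_{j+1}+3u'+3B_{j+1}(N_0).$$
It remains to bound the last two terms by $v_{j+1}/L$. Let $n$ be the least visit count among the corridors at $x_{j+1}$. Then $N\ge mn$ and $v_{j+1}\ge F_{j+1}(n)$.

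*Case 1: $F_{j+1}(n)<H$.* Then $n\ge1$, and $B_{j+1}(n)\le v_{j+1}/2$ by (10). Lemma B.5 bounds $u'$. Lemma B.2, applied to each cell of the drain, gives $B_{j+1}(N_0)\le2\sqrt{3/m}\,B_{j+1}(n)$. The two terms total at most $11v_{j+1}/\sqrt m$.

*Case 2: $F_{j+1}(n)=H$.* Then $v_{j+1}=H$. By Lemma B.3, a corridor cell at step $1$ with $n_*$ visits has width at most $H$ and the least possible preliminary weights. Comparing the forward cell with it in Lemma B.2 gives $u'\le2H/\sqrt m$. The same two lemmas give $B_{j+1}(N_0)\le2\sqrt{3/m}\,TH$. The two terms total at most $17Tv_{j+1}/\sqrt m$.

Since $17T/\sqrt m\le1/L$, the claim holds in both cases. □

### B.4 Proof of Theorem 6.1

**The explorer abandons $x_{J+1}$.** In every episode, some corridor at $x_1$ has $n\le3K/d$ visits. Its cells satisfy $\lambda+S\le2\max\{\lambda,3K/(dH)\}$. By (10), it follows that $v_1\ge F_1(n)\ge\xi$.

Suppose an episode reaches $x_{J+1}$ after $mn_*$ earlier visits there. The forward action is greedy at each of $x_1,\dots,x_J$, and Lemma B.6 applies to each. Therefore
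$$v_1\le(\tfrac12+\tfrac2L)^JH\le e^42^{-J}H<\xi,$$
a contradiction. So $x_{J+1}$ is visited at most $mn_*$ times.

**The lock stays closed.** Consider a visit to $x_j$ with $J<j\le T-2$. Both $x_j$ and $x_{j+1}$ have had fewer than $mn_*$ earlier visits, so each has a corridor with fewer than $n_*$ visits. In particular $v_{j+1}=H$, so every visit to the forward cell at $x_j$ has $y=H$.

After $N$ visits, that cell has $\widehat Q$-value $\psi_3(u^\circ(N),H)$. The least visited corridor at $x_j$, with $n<n_*$ visits, has $\widehat Q$-value $\psi_3(u^\circ(n),H)$ by Lemma B.3. The forward action can therefore be chosen only when $N\le n$.

Let $N_j$ be the total number of visits to $x_j$. Considering the last forward choice gives $N_j-1\ge2(N_{j+1}-1)$ whenever $N_{j+1}\ge1$. If $N_{T-1}\ge2$, then $N_{J+1}>2^L>K$, which is impossible. So on $\mathcal E$, junction $x_T$ is visited at most once.

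**No planner finds the goal.** Couple all instances by using the same coin flips and the same internal randomness. The run in instance $i$ agrees with the run in instance $0$ unless the latter tries action $i$ at $x_T$.

In instance $0$, on $\mathcal E$, at most one such action is tried. The returned policy also gives conditional probability above $1/2$ to at most one action at $x_T$. Averaging over $i$, there is an instance in which, with probability at least $0.99-2/m\ge0.98$, the policy takes the correct action with conditional probability at most $1/2$.

The optimal value is $2^{-J}(H-T)\ge\xi/256$, and such a policy loses at least half of it. Its gap is at least $\xi/512$, as claimed. □

## C AUXILIARY LEMMAS

**Lemma C.1** (Abbasi-Yadkori et al., 2011, Theorem 1). *Let $x_t$ be predictable vectors, and let $\eta_t$ be martingale differences with $|\eta_t|\le R$. Put $M_t=M_0+\sum_{i\le t}x_ix_i^\top$ with $M_0\succ0$ fixed. With probability at least $1-\delta$, for all $t$,*
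$$\Big\|\sum_{i\le t}x_i\eta_i\Big\|_{M_t^{-1}}^2\le2R^2\ln\frac{\sqrt{\det M_t/\det M_0}}{\delta}.$$

**Lemma C.2** (Abbasi-Yadkori et al., 2011, Lemma 11). *If $M_0=I$ and $\|x_t\|_2\le b$, then*
$$\sum_{t\le K}\min\{1,\|x_t\|^2_{M_{t-1}^{-1}}\}\le2d\ln(1+Kb^2/d).$$

**Lemma C.3** (Jin et al., 2020b, Lemma D.6). *Consider the functions $\min\{1,\max_a(\langle\phi,w\rangle+c\|\phi\|_{\Lambda^{-1}})\}$ with $\|w\|_2\le R$, $0\le c\le b$ and $\Lambda\succeq I$. They have an $\varepsilon$-net in supremum norm of logarithmic size at most*
$$d\ln(1+4R/\varepsilon)+d^2\ln(1+8\sqrt d\,b^2/\varepsilon^2).$$

Clipping at zero is a contraction, so the same bound holds after it.

**Lemma C.4.** *Let $Y_k\in[0,1]$ be adapted, with conditional means $\bar Y_k$, and let $0<\eta\le1$. With probability at least $1-\delta$,*
$$\sum_{k\le K}\bar Y_k\le(1+\eta)\sum_{k\le K}Y_k+\frac2\eta\ln\frac1\delta.$$

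*Proof.* By convexity, $\exp\big((1-e^{-\eta})\sum_k\bar Y_k-\eta\sum_kY_k\big)$ is a supermartingale. Apply Markov's inequality and $1-e^{-\eta}\ge\eta/(1+\eta)$. □
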